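# Nearly Optimal Extreme State Aggregation for Huge Action Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reinforcement learning agent in a history-based environment needs a small model to plan with. Extreme State Aggregation (ESA) supplies one: a surrogate Markov decision process whose size is bounded uniformly over all environments and whose optimal policies are $\varepsilon$-optimal. For actions binarized into $d=\lceil\log_2|\mathcal A|\rceil$ bits and horizon $H=1/(1-\gamma)$, Majeed and Hutter obtained $O(d^6H^6/\varepsilon^2)$ states, and later $O(d^3H^3/\varepsilon)$. In this work we show that the code length need only enter additively. For $\gamma\ge1/2$, we construct an abstraction with $O\big((H^3/\varepsilon+dH)\log^2(2d)\big)$ states. If $d\le H$ and $\varepsilon\le1$, then $O(H^3/\varepsilon)$ states suffice, with no dependence on the number of actions. We also prove lower bounds for abstractions which, like the earlier ones, work for every surrogate. For $\varepsilon$ polynomially small in $H$, they show that the second bound is optimal, and that the first is optimal up to a factor $O((\log\log|\mathcal A|)^2)$. Without sequentialization, $2^{|\mathcal A|}-1$ states can be necessary.

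## 1 Introduction

In reinforcement learning (RL), an agent repeatedly picks an action from a set $\mathcal A$ and receives an observation and a reward [1]. In general the response may depend on the whole history. Planning then calls for an abstraction, i.e. a map from histories to a small set of states [2, 3].

Most abstractions grow with the complexity of the environment. Extreme state aggregation (ESA), due to Hutter [4], does not. It groups histories by their optimal values and averages the dynamics within each group, which gives a *surrogate* Markov decision process (MDP). The optimal policies of the surrogate are $\varepsilon$-optimal in the environment *whichever averaging weights are used*. This matters because a learning agent has little control over the weights, which are produced by its own exploration. We call an abstraction with this guarantee *$\varepsilon$-safe*.

Hutter's bound on the number of states is exponential in $|\mathcal A|$. Majeed and Hutter [5] let the agent spell out each action as $d=\lceil\log_2|\mathcal A|\rceil$ bits, and reduced the bound to $O(d^6H^6/(\gamma^2\varepsilon^2))$, where $H=1/(1-\gamma)$. In [6] they reached $O(d^3H^3/(\gamma\varepsilon))$, which is the best bound we know of. They suggested that it might be tight and asked for a matching lower bound. Both papers ask whether sequentialization can be dispensed with.

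We show that the bound of [6] is not tight. Every binarized environment has an $\varepsilon$-safe abstraction with

$$
|\mathcal S|=O\!\left(\frac{\log^2(2d)}{\gamma}\left(\frac{1}{\varepsilon(1-\gamma)^3}+\frac{d}{1-\gamma}\right)\right),
$$

and the dependence on $d$ disappears when $d\le H$ and $\varepsilon\le1$ (Theorem 5.2).

The earlier proofs treat the binarized process as an arbitrary process of horizon about $dH$. This allows for a rounding error and a slightly wrong decision at every bit. We avoid the rounding errors by using grids that are invariant under discounting, so that values are rounded once per action. The wrong decisions are harder to control, since $d$ individually harmless mistakes can add up to a bad action. We cut each code word into a few stages. Within a stage, certain states record which kinds of state can be reached at the end of that stage. The surrogate may misjudge those end states, but it then misjudges them consistently, and so it errs only a bounded amount per stage.

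We complement the construction with a lower bound of order $H^3/\varepsilon+dH$ (Corollary 6.5). We also show that safe abstractions of the unsequentialized environment can require $2^{|\mathcal A|}-1$ states (Proposition 6.6).

Several ingredients have precedents. The binarization is that of [5]. Recording a best action together with the clearly inferior actions is the idea of [6]. Enclosing the values of a family of aggregated MDPs in intervals goes back to bounded-parameter MDPs [7]; see also [8]. Our stages come from truncating digits, as in Fenwick trees [9]. It is known that unfavorable weights can amplify the error of a *given* partition by $H^2$ [10, 11]. Our lower bound has to defeat *every* small abstraction, including history-dependent ones.

Sections 2 and 3 fix the notation and the setup. Section 4 constructs and analyzes the abstraction, and Section 5 derives the main theorem. Section 6 contains the lower bounds, and Section 7 lists what remains open.

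## 2 Notation

We write $\mathbb B:=\{0,1\}$ and $\operatorname{lb}:=\log_2$. Strings are in boldface, juxtaposition is concatenation, and a prime marks the next time step. The indicator of a statement $E$ is $[E]$. The discount factor is $\gamma\in(0,1)$, and

$$H:=1/(1-\gamma),\qquad \ell:=\ln(1/\gamma).$$

We use the elementary inequalities $1\le \ell H\le1+\ell$ and $(1+\ell)^2\le2/\gamma$. All constants hidden in $O(\cdot)$ are absolute.

## 3 Problem Setup

### 3.1 General Reinforcement Learning

The sets of actions $\mathcal A$, observations $\mathcal O$ and rewards $\mathcal R\subseteq[0,1]$ are finite, and $|\mathcal A|\ge2$. A history is a string $h\in(\mathcal O\times\mathcal R\times\mathcal A)^*\times\mathcal O\times\mathcal R$. An environment is an arbitrary kernel $P(o'r'|ha)$. The optimal values are the unique bounded solution of

$$
Q^*(h,a)=\sum_{o'r'}P(o'r'|ha)\big(r'+\gamma V^*(hao'r')\big),\qquad V^*(h)=\max_aQ^*(h,a),
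$$

and they lie in $[0,H]$. A policy $\Pi$ with value function $V^\Pi$ is *$\varepsilon$-optimal* if $V^*(h)-V^\Pi(h)\le\varepsilon$ for all $h$.

### 3.2 Sequential Decisions

We use the binarization of [5] unchanged. Let $d:=\lceil\operatorname{lb}|\mathcal A|\rceil$. After duplicating actions if necessary, identify $\mathcal A$ with $\mathbb B^d$ by any bijection.

A sequentialized history amounts to a pair $\tau=(h,\mathbf x)$, where $\mathbf x$ is an unfinished code word, $|\mathbf x|<d$. We call it a *node* over $h$, and the *root* of $h$ if $\mathbf x$ is empty. Its *children* are $\tau x:=(h,\mathbf xx)$ for $x\in\mathbb B$. A pair $(h,a)$ with $a\in\mathbb B^d$ is a *leaf*. Leaves are only a bookkeeping device and are not nodes.

Put $j(\tau):=d-1-|\mathbf x|$. The *binarized environment* has discount factor $\lambda:=\gamma^{1/d}$ and responds to the bit $x$ as follows.

- If $j(\tau)>0$, it moves to $\tau x$ with reward $0$.
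- If $j(\tau)=0$, it executes $a=\mathbf xx$, draws $o'r'$ from $P(\cdot|ha)$, pays $r'$, and moves to the root of $hao'r'$.

A policy on nodes induces a policy in $P$. For $d=1$ the two environments coincide.

### 3.3 Surrogate MDPs

An abstraction is a map $\psi$ from the nodes onto a finite set $\mathcal S$. We say that the state $\psi(\tau)$ *contains* $\tau$. For $u:\mathcal S\to\mathbb R$ let

$$\mathcal Tu(\tau,x):=\mathbb E\big[r'+\lambda\,u(\psi(\tau'))\,\big|\,\tau,x\big],$$

where $\tau'$ is the next node. A *dispersion* $B$ gives, for each pair $(s,x)$, a probability distribution $B(\cdot|sx)$ on the nodes contained in $s$. Averaging rewards and transitions with $B$ defines the surrogate MDP [4, 6]. Its optimal values are the unique solution of

$$
q(s,x)=\sum_\tau B(\tau|sx)\,\mathcal Tv(\tau,x),\qquad v(s)=\max_xq(s,x).\tag{1}
$$

Clearly $v\ge0$. A bit $x$ is *optimal* at $s$ if $q(s,x)=v(s)$. The optimal policies of the surrogate are those that use only optimal bits.

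**Definition 3.1 (Safe abstraction).** An abstraction $\psi$ is *$\varepsilon$-safe* if, for every dispersion and every optimal policy $\pi$ of the resulting surrogate, $\pi\circ\psi$ induces an $\varepsilon$-optimal policy in $P$.

This is the guarantee stated in [6, Theorem 11], and it implies the one stated in the Binary ESA theorem of [5]. For abstractions of the original environment the definition is the same, with histories, actions and $\gamma$ in place of nodes, bits and $\lambda$.

## 4 Staged Abstractions and Values

Throughout this section we fix an environment, an accuracy $\eta>0$ and a number of stages $\kappa\in\mathbb N$. Let

$$\beta:=(1-\gamma)/3,\qquad \mu:=\ln(1/\lambda)=\ell/d,\qquad K:=2\kappa+2,\qquad b:=\lceil d^{1/\kappa}\rceil .$$

For $z>0$ and $m\in\mathbb N$, let $\lfloor z\rfloor_m$ be the largest integer power of $\lambda^{1/m}$ that does not exceed $z$. This rounding commutes with discounting:

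$$
z(1-\mu/m)\le\lfloor z\rfloor_m\le z,\qquad \lfloor\lambda z\rfloor_m=\lambda\lfloor z\rfloor_m.\tag{2}
$$

We first attach labels to each history $h$. Write $V:=V^*(h)$, and let $n\ge0$ be the integer with $2^n\eta\le V+\eta<2^{n+1}\eta$. With $M_n:=\lceil2^{n+1}\mu/\beta\rceil$ and $m_n:=\lceil2^{n+2}\mu\rceil$, put

$$
U:=\lfloor V+\eta\rfloor_{M_n},\qquad L:=(1-2\rho)U,\qquad Y:=\lfloor U\rfloor_{m_n},\qquad w:=2^{1-n}Y,
$$

where $\rho$ is the largest integer power of $1-\beta$ with $\rho U\le\eta$. The interval $[L,U]$ describes $V$ finely, and $(Y,w)$ describes it coarsely. Nodes and leaves inherit the labels of their history.

**Proposition 4.1 (Labels).** For every history, $2^{n-1}\eta\le Y\le U<2^{n+1}\eta$, and

$$
V+\gamma\eta\le U\le V+\eta,\qquad V-(1+\beta)\eta\le L\le V-(1-2\beta)\eta,\qquad V\le Y,\qquad \eta\le w\le4\eta.
$$

*Proof.* Let $X:=V+\eta$. By (2), $U\ge X(1-\beta2^{-n-1})\ge V+(1-\beta)\eta$. This gives the bounds on $U$. Together with $(1-\beta)\eta<\rho U\le\eta$, it gives those on $L$. Again by (2), $Y\ge X(1-2^{-n-2})^2\ge X(1-2^{-n-1})$. The last quantity is at least $V$ and at least $X/2$. Finally, $X/2\le Y\le X$ gives the bounds on $w$. ∎

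Next we describe how good a partial code word still is. For a node or leaf $\tau=(h,\mathbf x)$, let $W(\tau)$ be the maximum of $Q^*(h,a)$ over the actions $a$ with prefix $\mathbf x$. The *class* of $\tau$ is

$$k(\tau):=\min\left\{K,\ \left\lfloor\frac{Y-W(\tau)}{3w}\right\rfloor\right\}.$$

Classes never decrease from a node to its children. If $W(\tau)=V$, as at a root, then $k(\tau)=0$. For a node $\tau$, let $x^*$ be the smallest bit with $W(\tau x^*)=W(\tau)$, and let $\bar x^*$ be the other bit. The *flag* of $\tau$ is

$$f(\tau):=\big(x^*,\ [k(\tau\bar x^*)\ge k(\tau)+2]\big)\in\mathbb B^2 .$$

The states will not store the position $j=j(\tau)$. They store the discounted label $y(\tau):=\lambda^jY$ instead, which also serves as a clock. Put

$$
t:=\lfloor\log_{1/\lambda}Y\rfloor,\qquad c(\tau):=\lfloor\log_{1/\lambda}y(\tau)\rfloor=t-j,\qquad t_i:=b^{\kappa-i}\lfloor t/b^{\kappa-i}\rfloor\quad(1\le i\le\kappa).
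$$

Then $t_1\le\dots\le t_\kappa=t$. The *stage* of $\tau$ is the least $i$ with $t_i\ge c(\tau)$, and its *distance* is $D(\tau):=t_i-c(\tau)$.

If $D(\tau)>0$, then $j>0$, and the children of $\tau$ are nodes of the same stage with distance $D(\tau)-1$. If $D(\tau)=0$, the children are leaves or nodes of a later stage.

A node of stage $i$ is a *guard* if its class is $2i-1$ or $2i$. The *signature* of a node of stage $i$ is defined by recursion on $D$:

$$
\sigma(\tau):=\begin{cases}\top&\text{if }k(\tau)<2i,\\ \{f(\tau)\}&\text{if }k(\tau)=2i\text{ and }D(\tau)=0,\\ \sigma(\tau0)\cup\sigma(\tau1)&\text{if }k(\tau)=2i\text{ and }D(\tau)>0,\\ \emptyset&\text{if }k(\tau)>2i.\end{cases}
$$

The union is well defined because both children have class at least $2i$. A signature is $\top$ or a subset of $\mathbb B^2$, so there are at most $17$ signatures.

**Definition 4.2 (Staged abstraction).** Treating tuples from different lines as different states, let

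$$
\psi(\tau):=\begin{cases}(n,\ \lambda^jU,\ \rho,\ [W(\tau)=V],\ f)&\text{if }k=0,\\ (n,y,k,f)&\text{if }k\ge1\text{ and }\tau\text{ is not a guard},\\ (n,y,k,f,0)&\text{if }\tau\text{ is a guard and }D=0,\\ (n,y,k,f,D,\sigma(\tau0),\sigma(\tau1))&\text{if }\tau\text{ is a guard and }D>0.\end{cases}
$$

By (2), $y=\lfloor\lambda^jU\rfloor_{m_n}$. Hence every state determines $n$, $k$, $f$, $\lambda^jY=y$ and $\lambda^jw=2^{1-n}y$. The state of a guard also determines its stage $i=\lceil k/2\rceil$.

**Proposition 4.3 (Number of states).** With $R:=2+H/\eta$, the staged abstraction satisfies

$$|\mathcal S|=O\Big(\gamma^{-1}\big(HR+\kappa\,d^{1/\kappa}(R+dH\operatorname{lb}R)\big)\Big).$$

*Proof.* We have $0\le n\le\operatorname{lb}R$. For fixed $n$, both $y$ and $\lambda^jU$ lie in $[\gamma2^{n-1}\eta,\,2^{n+1}\eta]$. This interval contains at most $1+(\ell+2)m/\mu$ powers of $\lambda^{1/m}$. Since $1/\mu\le dH$,

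$$m_n/\mu\le2^{n+2}+dH,\qquad M_n/\mu\le3H2^{n+1}+dH.$$

Summing over $n$, there are $O((1+\ell)(R+dH\operatorname{lb}R))$ pairs $(n,y)$ and $O((1+\ell)(HR+dH\operatorname{lb}R))$ pairs $(n,\lambda^jU)$. The number $\lambda^jU$ determines $U$ up to a factor $\gamma$. This leaves at most $2+\ell/\beta=O(1+\ell)$ values of $\rho$.

We claim that $D<b^{\kappa-i+1}$ in stage $i$. For $i=1$ this follows from $D\le j<d\le b^\kappa$. For $i>1$ it follows from $c(\tau)>t_{i-1}>t-b^{\kappa-i+1}$. Moreover $c(\tau)+D$ is a multiple of $b^{\kappa-i}$, and $y$ determines $c(\tau)$. So for given $y$ and $i$, at most $b$ values of $D$ occur.

Each pair $(n,y)$ therefore gives at most $4K+2\kappa\cdot b\cdot4\cdot17^2=O(\kappa d^{1/\kappa})$ states of positive class. Each triple $(n,\lambda^jU,\rho)$ gives at most $8$ states of class $0$. The claim follows from $(1+\ell)^2\le2/\gamma$. ∎

For the rest of the section, fix an arbitrary dispersion and let $v,q$ solve (1). We begin with a standard comparison argument, cf. [7].

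**Lemma 4.4 (Comparison).** Let $\underline v,\overline v:\mathcal S\to\mathbb R$. Suppose that $\mathcal T\overline v(\tau,x)\le\overline v(\psi(\tau))$ for all $\tau$ and $x$. Suppose also that each $s$ with $\underline v(s)>0$ has a bit $x_s$ such that $\mathcal T\underline v(\tau,x_s)\ge\underline v(s)$ for all $\tau$ contained in $s$. Then $\underline v\le v\le\overline v$.

*Proof.* By (1), $\Delta:=\max_s(v-\overline v)(s)$ satisfies $\Delta\le\lambda\Delta$, so $\Delta\le0$. Now suppose that $\Delta':=\max_s(\underline v-v)(s)$ is positive and attained at $s$. Then $\underline v(s)>0$, so $v(s)\ge q(s,x_s)\ge\underline v(s)-\lambda\Delta'$. This is a contradiction. ∎

The next lemma shows that surrogate values respect the classes, with an error that does not grow with $d$.

**Lemma 4.5 (Enclosure).** Let $\tau$ be a node of class $k$, and let $s=\psi(\tau)$.

1. If $k<K$, then $v(s)\ge\lambda^j(Y-(3k+4)w)$.
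2. If $k\ge1$, then $v(s)\le\lambda^j(Y-(3k-1)w)$.
3. If $x$ is optimal at $s$, then $k(\tau x)\le k+1$.

*Proof.* For a node or leaf $\tau$ of class $k$, define

$$
\overline V(\tau):=\begin{cases}U&k=0,\\Y-(3k-1)w&k\ge1,\end{cases}\qquad
\underline V(\tau):=\begin{cases}L&W(\tau)=V,\\Y-(3k+4)w&W(\tau)<V,\ k<K,\\0&k=K.\end{cases}
$$

For nodes, $\lambda^j\overline V(\tau)$ and $\lambda^j\underline V(\tau)$ depend only on $\psi(\tau)$. Call these functions of the state $\overline v$ and $\underline v$. We claim that

$$
\mathcal T\overline v(\tau,x)\le\lambda^{j(\tau)}\overline V(\tau x),\qquad\text{and}\qquad\mathcal T\underline v(\tau,x)\ge\lambda^{j(\tau)}\underline V(\tau x)\ \text{ if }k(\tau x)<K.\tag{3}
$$

If $j(\tau)>0$, both are equalities. If $j(\tau)=0$, the next node is the root of some $h'$. There $\lambda\overline v=\gamma U(h')$ and $\lambda\underline v=\gamma L(h')$, so

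$$
\begin{aligned}
\mathcal T\overline v(\tau,x)&=\mathbb E[r'+\gamma U(h')]\overset{(a)}\le W(\tau x)+\gamma\eta\overset{(c)}\le\overline V(\tau x),\\
\mathcal T\underline v(\tau,x)&=\mathbb E[r'+\gamma L(h')]\overset{(a)}\ge W(\tau x)-\gamma(1+\beta)\eta\overset{(b)}\ge W(\tau x)-(1-2\beta)\eta\overset{(c)}\ge\underline V(\tau x).
\end{aligned}
$$

Here (a) is Proposition 4.1 at $h'$ combined with the Bellman equation, and (b) uses $\gamma+\beta=1-2\beta$. Step (c) is Proposition 4.1 at $h$ when the right-hand side is $U$ or $L$. Otherwise it follows from the definition of the class and $w\ge\eta$. This proves (3).

Since $Y\le U$, we have $\overline V(\tau x)\le\overline V(\tau)$. Also $\underline V(\tau x^*)=\underline V(\tau)$, and the state determines $x^*$. So Lemma 4.4 gives $\underline v\le v\le\overline v$. Parts 1 and 2 follow, because $L\ge V-3\eta\ge Y-4w$.

For part 3, suppose that $k(\tau x)\ge k+2$. The flag records this, so it holds for every node contained in $s$. By (1), (3) and $v\le\overline v$, we get $q(s,x)\le\lambda^j(Y-(3k+5)w)$, a quantity that depends only on $s$. By part 1, it is less than $v(s)$. ∎

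Lemma 4.5 alone would allow the class to rise at each of the $d$ bits. The signatures prevent this. For a node $\tau$ of stage $i$, define the *pivot*

$$p(\tau):=\lambda^j(Y-(6i+2)w)=y\big(1-(6i+2)2^{1-n}\big),$$

and call $\tau$ *high* if $v(\psi(\tau))>p(\tau)$. By parts 1 and 2 of Lemma 4.5,

$$
k(\tau)<2i\ \Longrightarrow\ \tau\text{ is high}\ \Longrightarrow\ k(\tau)\le2i.\tag{4}
$$

For class $2i$, being high depends on the dispersion. The next lemma shows that the surrogate nevertheless predicts it correctly one step ahead.

**Lemma 4.6 (Consistency).** If $\tau$ is a guard with $D(\tau)>0$, then for each bit $x$,

$$q(\psi(\tau),x)>p(\tau)\iff\tau x\text{ is high}.$$

*Proof.* Let $Z(n,z,i)$ be the set of flags $f$ for which the guard state $(n,z,2i,f,0)$ occurs and has value above $z(1-(6i+2)2^{1-n})$. For a node $\tau$ of stage $i$, put $Z_\tau:=Z(n,\lambda^{-D}y,i)$. If $D(\tau)>0$, then $Z_{\tau x}=Z_\tau$ and $p(\tau)=\lambda p(\tau x)$. By induction on $D$, we prove the lemma together with the following statement for all nodes:

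$$
\tau\text{ is high}\iff\sigma(\tau)=\top\ \text{ or }\ \sigma(\tau)\cap Z_\tau\ne\emptyset.\tag{5}
$$

If $k(\tau)\ne2i$, then (5) follows from (4). If $k(\tau)=2i$ and $D=0$, it is the definition of $Z$.

Now let $\tau$ be a guard with $D>0$, and let $\dot\tau$ be any node in the same state. The nodes $\tau x$ and $\dot\tau x$ agree in $n$, $y$, stage, distance and signature. In particular they have the same pivot. By (5) at distance $D-1$, both are high or neither is. By (1), $q(\psi(\tau),x)$ is an average of the numbers $\lambda v(\psi(\dot\tau x))$. These all exceed $p(\tau)$ if $\tau x$ is high, and none of them does otherwise. This proves the lemma at $\tau$.

It follows that $\tau$ is high if and only if one of its children is. For $k(\tau)=2i$ this gives (5), since $\sigma(\tau)=\sigma(\tau0)\cup\sigma(\tau1)$. ∎

**Theorem 4.7 (Near-optimal actions).** Start at the root of any history $h$, and choose at every node a bit that is optimal at its state. The resulting action $a$ satisfies

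$$Q^*(h,a)\ge V^*(h)-24(\kappa+1)\eta .$$

*Proof.* We show that every visited node is high. The root has class $0$, so it is high by (4). Let $\tau$ be a high node of stage $i$ with $j(\tau)>0$, and let $x$ be the chosen bit. By (4), $k(\tau)\le2i$. There are three cases.

- If $D(\tau)>0$ and $\tau$ is a guard, then $q(\psi(\tau),x)=v(\psi(\tau))>p(\tau)$. So $\tau x$ is high by Lemma 4.6.
- If $D(\tau)>0$ and $\tau$ is not a guard, then $k(\tau)\le2i-2$. Lemma 4.5 gives $k(\tau x)<2i$, so $\tau x$ is high.
- If $D(\tau)=0$, then $\tau x$ has a stage $i'>i$. Lemma 4.5 gives $k(\tau x)\le2i+1<2i'$, so $\tau x$ is high.

The last node is therefore high and has class at most $2\kappa$. By Lemma 4.5, the leaf has class at most $2\kappa+1<K$. Hence $Q^*(h,a)>Y-6(\kappa+1)w$, and Proposition 4.1 completes the proof. ∎

## 5 Extreme State Aggregation

For comparison, we first quote the best previous result. The tolerance in [6] is normalized by $H$, and we have converted it to ours.

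**Theorem 5.1 (Majeed and Hutter [6, Theorem 11]).** Every binarized environment has an $\varepsilon$-safe abstraction with

$$|\mathcal S|\le\frac{16(d+1-\gamma)^3}{\gamma\,\varepsilon(1-\gamma)^3}.$$

Our main result concerns the same binarization and gives the same guarantee. We may assume $\varepsilon\le H$, since otherwise every policy is $\varepsilon$-optimal.

**Theorem 5.2 (Staged binary ESA).** There is an absolute constant $C$ with the following property. For every $\gamma\in(0,1)$, every $\varepsilon\in(0,H]$ and every environment, the binarized environment has an $\varepsilon$-safe abstraction with

$$
|\mathcal S|\le\frac{C\operatorname{lb}^2(2d)}{\gamma}\left(\frac1{\varepsilon(1-\gamma)^3}+\frac d{1-\gamma}\right),\qquad d=\lceil\operatorname{lb}|\mathcal A|\rceil.\tag{6}
$$

If moreover $d\le1/(1-\gamma)$ and $\varepsilon\le1$, it has one with

$$
|\mathcal S|\le\frac{C}{\gamma\,\varepsilon(1-\gamma)^3}.\tag{7}
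$$

*Proof.* Take the staged abstraction with $\eta:=\varepsilon/(24(\kappa+1)H)$. Let $\Pi$ be induced by an optimal policy of any surrogate. By Theorem 4.7, $\Pi$ only takes actions with $Q^*(h,a)\ge V^*(h)-\varepsilon/H$. So $\Delta:=\sup_h(V^*-V^\Pi)(h)$ satisfies $\Delta\le\varepsilon/H+\gamma\Delta$, i.e. $\Delta\le\varepsilon$. The abstraction is thus $\varepsilon$-safe for every $\kappa$. Its size is given by Proposition 4.3 with $R=O(\kappa H^2/\varepsilon)$.

For (6), take $\kappa:=\lceil\operatorname{lb}(2d)\rceil$, so that $d^{1/\kappa}\le2$. We have $d\operatorname{lb}R=d\operatorname{lb}d+d\operatorname{lb}(R/d)\le\kappa d+R$. Therefore

$$\gamma|\mathcal S|=O(\kappa HR+\kappa^2dH)=O\big(\kappa^2(H^3/\varepsilon+dH)\big).$$

For (7), take $\kappa:=2$. Using $d\le H$ and $\operatorname{lb}R=O(R^{1/4})$,

$$\gamma|\mathcal S|=O\big(HR+H^{5/2}R^{1/4}\big)=O\big(H^3\varepsilon^{-1}+H^3\varepsilon^{-1/4}\big)=O(H^3/\varepsilon).\qquad∎$$

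Up to the absolute constant, (6) improves on Theorem 5.1 by a factor of at least $d^2/\operatorname{lb}^2(2d)$ for all parameter values. The bound (7) removes the whole factor $d^3$. For $\gamma=0.99$, it covers action sets of size up to $2^{100}$. We have not optimized $C$, so Theorem 5.1 remains numerically better for small $d$.

## 6 Lower Bounds

Let $N(\varepsilon,\gamma,d)$ be the least number such that, for every environment with at most $2^d$ actions, the binarized version has an $\varepsilon$-safe abstraction of at most that size. Theorem 5.2 bounds $N$ from above. We now show that both terms in (6) are needed.

The auxiliary symbols of Section 4 are not used below, and we reuse some of the letters. All environments in this section are finite MDPs in the last observation. To *represent* $(s,x)$ by $\tau$ means to let $B(\cdot|sx)$ be the point mass at $\tau$. Unspecified parts of $B$ are arbitrary. Up to Corollary 6.5 we assume $\gamma\ge1/2$ and put $T:=\lfloor H\rfloor$. Then $T>H/2$ and $\gamma^T\ge1/4$.

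### 6.1 The Code Length

**Proposition 6.1 (Code-length term).** If $\varepsilon<1/2$, then $N(\varepsilon,\gamma,d)\ge dT$.

*Proof.* Take the observations $0,1,\dots,T$ and an absorbing one that pays nothing. At $t<T$, the action $1\dots1\in\mathbb B^d$ leads to $t+1$, and all other actions lead to the absorbing observation. These steps pay $0$. Observation $T$ is absorbing and pays $1$ per step. The optimal value at observation $0$ is $\gamma^TH>\varepsilon$.

Consider the $dT$ nodes on the way from observation $0$ to observation $T$. Under a safe abstraction, bit $0$ is never optimal at their states. Suppose that two of them share a state, and take a closest such pair. From the first node of the pair up to the predecessor of the second, the states are distinct. Represent bit $1$ at these states by these nodes. This creates a cycle without rewards along which bit $1$ is optimal, so $v=0$ on the cycle. But then bit $0$ is optimal there too, which is a contradiction. ∎

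### 6.2 The Horizon

The term $H^3/\varepsilon$ is needed already for two actions, where binarization changes nothing. Our environment has *streams*, which a small abstraction cannot value accurately, and *tests*, which turn this inaccuracy into a long run of small mistakes.

Fix $\alpha\in(0,1]$, and let $\varepsilon\le c_\alpha H^{-\alpha}$ for a sufficiently small $c_\alpha\in(0,1)$ that depends only on $\alpha$. Put

$$
L:=\lceil4/\alpha\rceil+3,\quad c:=\frac{8\varepsilon}H,\quad g:=136\varepsilon,\quad K:=\Big\lfloor\frac1{12g}\Big\rfloor,\quad\eta:=2cL,\quad\delta:=\frac{8\eta}H,\quad M:=\Big\lfloor\frac\varepsilon\delta\Big\rfloor+1 .
$$

Then $c\le1/12$, $K\ge1/(24g)$ and $M>H^2/(128L)$.

There are $T$ *zones*, indexed by $0\le\zeta<T$. Zone $\zeta$ has the points $H/3+\zeta/4+ig$ for $0\le i<3K$. The first $K$ points are its *levels*. Each of the other $2K$ points $z$ gives a *band* $\{z,z+\delta,\dots,z+(M-1)\delta\}$. Different bands are at least $g-\varepsilon$ apart. The actions are $0$ and $1$, and the observations are as follows.

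- **Two end observations** $\oplus$ and $\ominus$. At $\oplus$, action $0$ pays $1$ and stays, while action $1$ pays $0$ and leads to $\ominus$. The observation $\ominus$ is absorbing and pays $0$.
- **Streams** are the words $\mathbf u=u_0\dots u_{T-1}$ over a single band. Action $1$ pays $u_0-\gamma u_1$ and shifts the word cyclically to the left. Action $0$ pays $1$ and leads to $\oplus$ with probability $(u_0-2\varepsilon)/H$. Otherwise it pays $0$ and leads to $\ominus$.
- **Tests** are the words $(y_0,\mathbf u^0)\dots(y_{L-1},\mathbf u^{L-1})$ of pairs of a level and a stream, all from one zone. Action $1$ pays $y_0-\gamma y_1-c$ and shifts the word cyclically to the left. Action $0$ pays $y_0-\gamma u^0_0$ and leads to the stream $\mathbf u^0$.

Numbers $z,z'$ from one zone lie in $[H/3,7H/12]$ and differ by at most $1/4$. So $z-\gamma z'=(z-z')+z'/H\in[1/12,5/6]$, and all rewards lie in $[0,1]$.

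The Bellman equation shows that $V^*$ equals $H$ at $\oplus$, $0$ at $\ominus$, $u_0$ at a stream and $y_0$ at a test. Action $1$ loses $H$ at $\oplus$, action $0$ loses $2\varepsilon$ at a stream, and action $1$ loses $c$ at a test.

We name histories after their last observation. For a stream or test history $h$, let $r(h)$ and $h^+$ be the reward and the next history under action $1$.

Fix an $\varepsilon$-safe abstraction $\psi$. A *stream state* is a state that contains a stream history. For every dispersion, action $1$ is the only optimal action at such a state. Consequently:

> (∗) Take any collection of bands. At every state containing a stream history from these bands, represent action $1$ by such a history. Then the surrogate values of these states are those of always playing $1$, and they do not depend on the rest of $B$.

Let $v^-$ and $v^+$ be the unique functions on the stream states that satisfy

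$$
v^-(s)=\min_h\big(r(h)+\gamma v^-(\psi(h^+))\big),\qquad v^+(s)=\max_h\big(r(h)+\gamma v^+(\psi(h^+))\big),
$$

where $h$ ranges over the stream histories in $s$. The extrema are attained, because only finitely many pairs $(r(h),\psi(h^+))$ occur. We call minimizers *pessimistic* representatives and maximizers *optimistic* representatives. For a stream history $h$, let $\Delta(h):=V^*(h)-v^-(\psi(h))$.

**Lemma 6.2 (Separation of bands).** Every stream history $h$ satisfies

$$v^+(\psi(h))\ge V^*(h),\qquad\Delta(h)\ge\gamma\Delta(h^+),\qquad0\le\Delta(h)<2\varepsilon .$$

In particular, no state contains stream histories from two different bands.

*Proof.* Since $V^*(h)=r(h)+\gamma V^*(h^+)$, the definition of $v^-$ gives $\Delta(h)\ge\gamma\Delta(h^+)$. Iterating and using boundedness gives $\Delta\ge0$. The claim about $v^+$ follows in the same way.

By safety, no stream state contains a $\oplus$-history. At every state that contains a $\oplus$-history, represent action $0$ by one. These states then have value $H$. Represent action $1$ pessimistically at all stream states, and represent $(\psi(h),0)$ by $h$. By (∗) and safety,

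$$v^-(\psi(h))=v(\psi(h))>q(\psi(h),0)\ge V^*(h)-2\varepsilon.$$

Thus the values of two stream histories in one state differ by less than $2\varepsilon<g-\varepsilon$. ∎

Each band therefore has its own states, and a dispersion can be pessimistic on some bands and optimistic on others.

**Lemma 6.3 (Undervalued streams).** If a band has at most $M/4$ states, it has a stream $\mathbf u$ such that $\Delta(h)>\eta$ for every history $h$ ending in $\mathbf u$.

*Proof.* Suppose not. For each of the $M^T$ streams $\mathbf u$ of the band, choose a history $h_0$ ending in $\mathbf u$ with $\Delta(h_0)\le\eta$, and put $h_{t+1}:=h_t^+$. By Lemma 6.2, the numbers $\gamma^t\Delta(h_t)$ are nonincreasing and lie in $[0,\eta]$.

Cut $[0,\eta]$ into $T$ cells of equal length. Encode $\mathbf u$ by listing, for $0\le t<T$, the state $\psi(h_t)$ and the cell of $\gamma^t\Delta(h_t)$. The code determines $u_t=v^-(\psi(h_t))+\Delta(h_t)$ up to $\gamma^{-t}\eta/T\le4\eta/T<\delta$. Hence it determines $\mathbf u$. But the cells form a monotone sequence, so there are at most $(M/4)^T\binom{2T-1}{T}<M^T$ codes. This is a contradiction. ∎

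**Theorem 6.4 (Horizon term).** For every $\alpha\in(0,1]$ there is $c_\alpha>0$ such that, if $\gamma\ge1/2$ and $\varepsilon\le c_\alpha(1-\gamma)^\alpha$, every $\varepsilon$-safe abstraction of the above environment satisfies

$$|\mathcal S|\ge\frac{c_\alpha}{\varepsilon(1-\gamma)^3}.$$

*Proof.* Suppose that $|\mathcal S|<c_\alpha H^3/\varepsilon$. We construct a dispersion that violates safety.

*Step 1: an alphabet.* We have $TKM/4\ge H^3/(4\cdot10^6L\varepsilon)$, so $|\mathcal S|\le TKM/4$ if $c_\alpha$ is small. By Lemma 6.2, the $2K$ bands of some zone have at most $KM/4$ states in total. Choose $K$ of these bands with at most $M/4$ states each, and in each one a stream as in Lemma 6.3. Match the chosen streams bijectively with the $K$ levels of the zone, and call the resulting pairs *letters*.

From now on, *test history* means a history that ends in a test made of these letters. Its *current letter* is the first letter of that test, and its *level* is the level of that letter. The level equals $V^*$ and determines the current letter.

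*Step 2: a word that $\psi$ cannot remember.* For a word $\omega$ of $L$ letters, let $h_t(\omega)$ be the history obtained from the initial observation $\omega$ by playing $1$ for $t$ steps. For each $t$, group the words by the state and the level of $h_t(\omega)$. There are at most $|\mathcal S|K$ groups.

Call $\omega$ *isolated at $t$* if all words in its group use only letters of $\omega$. Such a group has at most $L^L$ members. So at most $2T|\mathcal S|KL^L$ words are isolated at some $t<2T$. Since $H\le\varepsilon^{-1/\alpha}$ and $L-1\ge4/\alpha+2$, for small $c_\alpha$ we have

$$2T|\mathcal S|L^L\le2L^L\varepsilon^{-4/\alpha-1}<(3264\,\varepsilon)^{-(L-1)}\le K^{L-1}.$$

As there are $K^L$ words, some $\omega$ is not isolated at any $t<2T$. Fix it and write $h_t:=h_t(\omega)$.

*Step 3: the dispersion.* Call the states of the $K$ chosen bands *reserved*. Any other state that contains a test history is a *test state*. A test history is *raised* if its state is reserved or contains a test history of higher level. Define the window

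$$
J:=\begin{cases}\{0,\dots,T-1\}&\text{if }h_t\text{ is raised for some }T\le t<2T,\\ \{T,\dots,2T-1\}&\text{otherwise.}\end{cases}
$$

Choose $B$ as follows.

1. At reserved states, represent action $1$ pessimistically if the letter of the band occurs in $\omega$, and optimistically otherwise. By (∗) and Lemma 6.2, $v$ equals $v^-$ and $v^+$ there, respectively.
2. At a test state, represent action $0$ by some $h_t$ with $t\in J$ if the state contains one. Otherwise use a test history of the highest level in the state.
3. Fix all remaining representatives arbitrarily, except those for action $1$ at test states.
4. At a test state, represent action $1$ by a test history $h$ in that state which maximizes $r(h)+\gamma v(\psi(h^+))$.

The last choice is not circular. Solve the finite MDP in which action $1$ at each test state is replaced by one action for every available pair $(r(h),\psi(h^+))$, and keep a best one of these at each test state. The optimal values of that MDP then solve (1).

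*Step 4: the value of action $1$.* For a test history $h$, let

$$E(h):=v(\psi(h))-V^*(h),\qquad F(h):=q(\psi(h),1)-V^*(h).$$

If $\psi(h)$ is a test state, the fourth choice gives

$$E(h)\ge F(h)\ge-c+\gamma E(h^+).\tag{8}$$

If $\psi(h)$ is reserved, then $E(h)\ge g-2\varepsilon$ by Lemma 6.2, because the bands of a zone lie at least $g$ above its levels. Taking the infimum over test histories, we get $E\ge-cH=-8\varepsilon$ everywhere. Levels are $g$ apart, so

$$E(h)\ge g-8\varepsilon=128\varepsilon\qquad\text{for every raised }h.\tag{9}$$

We claim that $F(h_t)\ge-cL$ whenever $t\in J$ and $\psi(h_t)$ is a test state.

Suppose first that $J=\{0,\dots,T-1\}$. Let $k\ge1$ be least such that $h_{t+k}$ is raised. Then $k<2T$. Applying (8) $k$ times and then (9) gives $F(h_t)\ge-8\varepsilon+\gamma^{2T}\cdot128\varepsilon\ge0$.

Suppose now that $J=\{T,\dots,2T-1\}$. By Step 2, there is a test history $h$ with the same state and level as $h_t$ whose word has a letter outside $\omega$. Note that $F(h)=F(h_t)$. Play $1$ from $h$ until the first history $\tilde h$ that is raised or whose current letter is outside $\omega$. This takes between $1$ and $L-1$ steps. By (8), it suffices to show $E(\tilde h)\ge0$.

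If $\tilde h$ is raised, this follows from (9). Otherwise $\tilde h$ has the highest level in its state, which is a test state. The histories of the window are not raised, so they too have the highest level in their states. Their current letters occur in $\omega$, so none of them lies in $\psi(\tilde h)$. Action $0$ at $\psi(\tilde h)$ is therefore represented by a history with the same current letter as $\tilde h$. It leads into an optimistic band, and Lemma 6.2 gives $q(\psi(\tilde h),0)\ge V^*(\tilde h)$. This proves the claim.

*Step 5: the loss.* Let $s$ be a test state that contains a history of the window, and let $h_t$, $t\in J$, be its representative for action $0$. That action leads from $h_t$ to an undervalued stream in a pessimistic band. Hence

$$q(s,0)\overset{(a)}<V^*(h_t)-\gamma\eta\overset{(b)}\le V^*(h_t)-cL\overset{(c)}\le q(s,1),$$

where (a) is Lemma 6.3, (b) uses $\gamma\ge1/2$, and (c) is Step 4. At reserved states, action $1$ is the only optimal action as well. So every optimal policy of this surrogate plays $1$ throughout the window. At the first history of the window it loses at least $c\sum_{k<T}\gamma^k\ge cT/4>\varepsilon$. This contradicts safety. ∎

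Combining Proposition 6.1, Theorem 6.4 and Theorem 5.2, and adjusting the constants, gives the following.

**Corollary 6.5 (Near-optimality).** For every $\alpha\in(0,1]$ there is $c_\alpha>0$ such that, for all $d\ge1$, $\gamma\ge1/2$ and $\varepsilon\le c_\alpha(1-\gamma)^\alpha$,

$$
c_\alpha\left(\frac{H^3}\varepsilon+dH\right)\le N(\varepsilon,\gamma,d)\le C\operatorname{lb}^2(2d)\left(\frac{H^3}\varepsilon+dH\right).
$$

If also $d\le H$, then $c_\alpha H^3/\varepsilon\le N(\varepsilon,\gamma,d)\le CH^3/\varepsilon$.

### 6.3 The Need for Sequentialization

Without binarization, [6, Theorem 10] gives safe abstractions with $O(|\mathcal A|2^{|\mathcal A|}H^3/\varepsilon)$ states. The exponential dependence cannot be removed.

**Proposition 6.6 (Unsequentialized ESA).** For every $\gamma\in(0,1)$ and every $\mathcal A$ there is an environment such that, for $\varepsilon\le1/2$, every $\varepsilon$-safe abstraction of its original histories has at least $2^{|\mathcal A|}-1$ states.

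*Proof.* Choose distinct numbers $r_Z\in(1/2,1]$ for the nonempty sets $Z\subseteq\mathcal A$, increasing with respect to inclusion. At the initial history $h_Z$ with observation $Z$, action $a$ pays $r_Z[a\in Z]$. Afterwards the history is *finished*, and all further rewards are $0$.

Suppose that $h_Z$ and $h_{Z'}$ share a state $s$, where $r_Z>r_{Z'}$. Then there is an action $a\in Z\setminus Z'$. Represent $(s,a)$ by $h_Z$. Let $G$ be the set of states that contain a finished history. Represent every other pair whose state lies in $G$ by a finished history. If $s\notin G$, represent the other actions at $s$ by $h_{Z'}$.

If $s\notin G$, then $v=0$ on $G$. So $q(s,a)=r_Z$, while every other action at $s$ has value at most $r_{Z'}$. If $s\in G$, then $G$ is closed under the surrogate dynamics, and $(s,a)$ is its only rewarded pair. Every other pair in $G$ has value at most $\gamma\max_Gv<\max_Gv$. In both cases $a$ is the only optimal action at $s$. It loses $r_{Z'}>\varepsilon$ at $h_{Z'}$, which contradicts safety. ∎

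## 7 Conclusion & Outlook

After binarization, a huge action set costs much less than the previous bounds indicated. Up to a factor $O((\log\log|\mathcal A|)^2)$, it adds about $\log|\mathcal A|/(1-\gamma)$ states to the $\varepsilon^{-1}(1-\gamma)^{-3}$ that two actions already require. For safe abstractions, the cubic dependence on the horizon cannot be improved, and without sequentialization the size is exponential in $|\mathcal A|$.

Some questions remain. We do not know whether the factor $\operatorname{lb}^2(2d)$ can be removed for all $d$, or whether Theorem 6.4 extends to constant $\varepsilon$ as $\gamma\to1$. Our lower bounds use the requirement that every dispersion works. They do not exclude smaller models built from one carefully chosen dispersion, and [11] shows that the choice of weights can matter greatly. Finally, as in [4, 5, 6], our abstraction is defined through $Q^*$. The results say how small a model can be, and learning such a model from interaction is a separate problem.
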